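# Multi-Stage Coflow Scheduling in Heterogeneous Parallel Networks: Logarithmic Core Replication Is Sufficient and, under ETH, Nearly Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage collective is a chain of coflows, each of which starts only after its predecessor has finished. We study its offline, non-splitting scheduling on $m$ heterogeneous network cores: electronic packet switches (EPS) and all-stop or not-all-stop optical circuit switches (OCS), with arbitrary rates and reconfiguration delays. Circuits may be established in advance and reused by later stages. We allow the scheduler $c$ copies of each core and compare it with the optimum of the original network.

For every fixed $\varepsilon>0$, we give a polynomial-time algorithm with makespan at most $(1+\varepsilon)\mathrm{OPT}$ that uses $O_\varepsilon(\min\{\log m,\kappa\})$ copies, where $\kappa$ is the number of distinct delays. The number of copies does not depend on the numbers of ports and stages.

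Both terms are nearly optimal. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm with $o(\log m/(\log\log m)^3)$ copies achieves even a ratio polynomial in $m$. For every constant $c$, it is NP-hard to achieve with $c$ copies a ratio below some fixed power of the number of stages, already with $O(c\log^2 c)$ distinct delays. Both lower bounds hold for one input port, unit flows and equal rates.

**Keywords:** approximation algorithms, coflow, collective communication, optical circuit switch, resource augmentation.

## 1 Introduction

A coflow is a set of parallel flows that is complete when its last flow is complete [3]. Distributed training produces long sequences of coflows. A collective operation proceeds in stages, and each stage needs the data delivered by the previous one [7].

**Background: switching fabrics.** An EPS lets many flows share a port. An OCS connects its ports by a matching of circuits, and changing a circuit takes a reconfiguration delay. The change interrupts either the two ports involved (not-all-stop) or the whole switch (all-stop). Delays range from nanoseconds to milliseconds, depending on the technology [7].

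**Heterogeneous parallel networks.** Chen [1] formulated coflow scheduling on $m$ parallel cores of all three types. In that model a flow stays on one core and a circuit may serve several flows. Chen obtained a $4m$-approximation for the makespan of independent coflows and left multi-stage collectives open.

**Circuit reuse across stages.** In a collective, a stage may be much shorter than a reconfiguration. A slowly switching core is then useful only if its circuits are set ahead of time and serve many stages. Cores with different delays therefore make their decisions on different time scales, and these decisions interact.

**Scope.** We consider one collective, known in advance, with one coflow per stage and optional computation between stages. Flows use direct connections. The results are theoretical, and we report no simulations.

**Approximation guarantees.** We show that, unless P = NP, this problem has no constant-factor approximation, even if all cores are made faster by a constant factor. We therefore ask how many copies of each core a polynomial-time scheduler needs in order to compete with the optimum of the original network.

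**Technical challenge.** Rounding a linear program (LP) by giving each flow a core that carries a $1/m$ fraction of it, as in [1], leads to about $m$ copies. Independent randomized rounding with a union bound introduces the numbers of ports and stages. We treat the time scales, from longest to shortest, as the rounds of an online game, and a stable matching lets each port play that game separately. For the lower bound, the difficulty is to defeat $c$ copies with only $2^{\tilde O(c)}$ cores.

### 1.1 Our Contributions

Let $S$ be the number of stages and $\kappa$ the number of distinct delays.

- **Algorithm (Theorem 4.6).** For fixed $\varepsilon\in(0,1]$, makespan $(1+\varepsilon)\mathrm{OPT}$ is achievable in polynomial time with $O(\varepsilon^{-1}\min\{\kappa,\log(2m/\varepsilon)\})$ copies of each core, for any mixture of the three core types.
- **No extra bandwidth (Corollary 4.7).** If each core can instead be divided into $O(\min\{\kappa,\log 2m\})$ independently switched lanes of the same total rate, we obtain a ratio of that same order.
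- **Hardness (Theorem 5.7).** The dependence on $m$ is optimal up to a factor $O((\log\log m)^3)$ under ETH. The dependence on $\kappa$ is optimal up to a factor $O(\log^2\kappa)$ unless P = NP.

| Copies of each core | Ratio in polynomial time | Assumption |
|---|---|---|
| any constant $c$ | not $S^{\gamma_c}$, for some $\gamma_c>0$ | P ≠ NP |
| $o(\kappa/\log^2\kappa)$ | no constant | P ≠ NP |
| $o(\log m/(\log\log m)^3)$ | no polynomial in $m$ | ETH |
| $O_\varepsilon(\min\{\kappa,\log 2m\})$ | $1+\varepsilon$ | fixed $\varepsilon$ |

### 1.2 Organization

Section 2 reviews related work, and Section 3 defines the model. Section 4 gives the algorithm. Section 5 proves the lower bounds and discusses the guarantees. Section 6 concludes.

## 2 Related Work

### 2.1 Coflow Scheduling in Parallel Networks

Our network model is that of [1], and our LP extends its per-circuit charging of delays to ranges of stages. Chen [2] later obtained a constant factor for a model without circuit reuse. Wang et al. [4] give an $O(m)$-approximation for the weighted completion time on not-all-stop cores. Liang et al. [5] schedule one demand matrix on parallel OCSs. Shafiee and Ghaderi [6] study dependent coflows on a packet switch, which has no circuits to retain.

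### 2.2 Collectives in OCS-based Networks

SWOT [7] overlaps reconfiguration with transmission on parallel switches, using a mixed-integer program that splits messages. Flux [8] also takes an exact optimization approach. Other work exploits the structure of particular collectives or the placement of GPUs [9, 10, 11]. We know of no earlier worst-case guarantee for arbitrary chains of coflows on heterogeneous cores with reuse across stages.

### 2.3 Techniques

The algorithm uses filtering [12] and the rounding theorem of Karp et al. [13]. Its online step is a variant of the cup game [14], with an exponential potential as in online set cover [15]. Stable matchings [16] were used to reconcile the two sides of a crossbar by Chuang et al. [17]. Alternating between two banks of switches is the overlap idea of [7].

Our intermediate selection problem is related to two-stage and multistage robust covering [18, 19]. The reduction starts from the PCP of Moshkovitz and Raz [20]. It decodes short lists from biased set systems, in the spirit of [21]. It also uses Bollobás's set-pair inequality [22] and a multiplicative-weights argument [23].

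## 3 System Model and Problem Formulation

Logarithms are to base two.

### 3.1 Network Model

There are $N$ input ports and $N$ output ports, each attached to all $m$ cores. A *pair* $e$ consists of an input and an output, and $v\in e$ means that port $v$ is one of them. Core $q$ has rate $r_q$ and delay $\delta_q$.

- **EPS core.** Here $\delta_q=0$, and the total rate at each port is at most $r_q$.
- **OCS core.** The circuits form a matching, and each transmits at rate $r_q$. Establishing a circuit takes time $\delta_q>0$. This blocks its two ports on a not-all-stop core. On an all-stop core it blocks all ports, and the whole matching may change.

No circuit exists at time $0$. A circuit may be established before its data is available, and it persists until it is replaced.

The *$c$-fold network* contains $c$ independent copies of every core, each with the same type, rate and delay. Each copy counts as a separate core.

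### 3.2 Traffic Model

A collective consists of nonempty coflows $\mathcal F_1,\dots,\mathcal F_S$, called *stages*. A stage has at most one flow per pair. Flow $f$ has size $d_f>0$, and we put $p_{fq}=d_f/r_q$. We write $\mathcal F_s(v)$ for the flows of stage $s$ at port $v$.

Let $C_s$ be the completion time of stage $s$, with $C_0=0$. No data of stage $s$ may be sent before $C_{s-1}+\xi_s$, where $\xi_s\ge0$ is a given computation time. All input numbers are rational.

### 3.3 Problem Formulation

Every flow must be sent entirely through one core, and the objective is the makespan $C_S$. Throughout, $\mathrm{OPT}$ is the optimal makespan on the *original* network.

We use the following known fact. It follows from the bounds for Birkhoff–von Neumann decomposition [24], Sunflow [25] and Reco-Sin [26], which are collected in [1, Section 4].

**Lemma 3.1.** *Suppose a set of available flows satisfies $\sum_{f\text{ at }v}(p_{fq}+\delta_q)\le L$ at every port $v$. Then a schedule of length at most $4L$ on core $q$, starting without circuits, can be computed in polynomial time.*

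## 4 Approximation Algorithm for Minimizing the Makespan

Fix $\varepsilon\in(0,1]$ and put $\beta=\lceil4/\varepsilon\rceil$.

### 4.1 LP Relaxation

To account for the initial establishment of circuits, we guess coarse completion times. Let $C_s^*$ be the completion times of an optimal schedule. We guess a power of two $\theta\in(\varepsilon\mathrm{OPT}/2,\varepsilon\mathrm{OPT}]$ and the numbers $k_s=\lceil C_s^*/\theta\rceil$.

There are polynomially many candidates for $\theta$. The sequence $(k_s)$ is nondecreasing with values in $\{1,\dots,\beta\}$, so it has at most $(S+1)^\beta$ candidates.

In the LP, stage $s$ occupies the interval $[B_s,C_s]$, of length $L_s=C_s-B_s$. The variable $x_{fq}$ assigns flow $f$ to core $q$. For $s\le s'$, the variable $y_{eq}^{s,s'}$ indicates that pair $e$ uses core $q$ during stages $s,\dots,s'$. All variables are nonnegative, and we minimize $C_S$ subject to

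$$
\begin{aligned}
&\textstyle\sum_q x_{fq}=1 &&\forall f, &&(1)\\
&B_s\ge C_{s-1}+\xi_s,\qquad C_s\ge(k_s-1)\theta &&\forall s, &&(2)\\
&\textstyle\sum_q p_{fq}x_{fq}\le L_s &&\forall s,\ f\in\mathcal F_s, &&(3)\\
&\textstyle\sum_{f\in\mathcal F_s(v)}p_{fq}x_{fq}\le L_s &&\forall s,v,q, &&(4)\\
&x_{fq}\le y_{eq}^{s,s'} &&\forall q,\ f\text{ of pair }e\text{ in stages }s,\dots,s', &&(5)\\
&\textstyle\delta_q\big(\sum_{e\ni v}y_{eq}^{s,s'}-1\big)\le C_{s'}-B_s &&\forall v,q,\ s\le s', &&(6)\\
&x_{fq}=0\ \text{ if }\delta_q+p_{fq}>k_s\theta &&\forall s,q,\ f\in\mathcal F_s. &&(7)
\end{aligned}
$$

**Lemma 4.1.** *For the correct guess, the LP has value at most $\mathrm{OPT}$.*

*Proof.* Take an optimal schedule. Set $C_s=C_s^*$ and $B_s=C_{s-1}^*+\xi_s$, and give $x$ and $y$ their intended $0/1$ values. Constraints (1)–(5) are immediate. Constraint (7) holds because core $q$ sends nothing before time $\delta_q$.

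For (6), order the circuits that port $v$ uses on core $q$ during $[B_s,C_{s'}]$ by their first use in this interval. A complete establishment lies between any two consecutive first uses. ∎

### 4.2 Rounding

Fix a feasible LP solution. By (3), every $L_s$ is positive. Core $q$ is *usable* for $f\in\mathcal F_s$ if

$$p_{fq}\le(1+\varepsilon)L_s\qquad\text{and}\qquad \delta_q+p_{fq}\le k_s\theta .$$

By (3), (7) and Markov's inequality, the usable cores carry at least $\varepsilon/(1+\varepsilon)\ge2/\beta$ of each flow.

Core $q$ is *agile* in stage $s$ if $\delta_q\le L_s$, and *sluggish* otherwise. A flow is *agile* if its usable agile cores carry at least $1/\beta$ of it. Every other flow $f$ is *sluggish*, and its set $Q_f$ of usable sluggish cores satisfies

$$\sum_{q\in Q_f}x_{fq}\ge1/\beta. \tag{8}$$

**Agile flows.** These can afford a new circuit each.

**Lemma 4.2.** *The agile flows of stage $s$ can be assigned in polynomial time to usable agile cores so that, for each port $v$ and core $q$, the flows at $v$ assigned to $q$ satisfy $\sum_f(p_{fq}+\delta_q)\le5\beta L_s$.*

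*Proof.* Restrict $x$ to usable agile cores and normalize each flow. This gives $x'\le\beta x$. A stage has at most one flow per pair, so (5) and (6) give $\delta_q\sum_{f\in\mathcal F_s(v)}x_{fq}\le L_s+\delta_q\le2L_s$ on an agile core. Together with (4), each fractional load under $x'$ is at most $3\beta L_s$. Each coefficient $p_{fq}+\delta_q$ is at most $3L_s$.

We use the following theorem of [13]. Suppose that in every column of a matrix $A$ the positive entries sum to at most $t$ and the negative entries sum to at least $-t$, where $t>0$. Then any vector $x'$ can be rounded coordinatewise, up or down, in polynomial time, so that every entry of $Ax'$ increases by less than $t$.

Take $t=6L_s$. Use the load rows and one row $-t\sum_qx'_{fq}$ for each flow. After rounding, each flow has at least one core, and we keep one. Each load is at most $(3\beta+6)L_s\le5\beta L_s$. ∎

**Sluggish flows.** These must share circuits across stages. The next lemma is the main rounding tool.

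**Lemma 4.3 (stable selection).** *Let $\mathcal Q$ be a nonempty family of subsets of $\{1,\dots,m\}$, and let $Z\ge2$ be an integer. In round $q=1,\dots,m$, numbers $z_{eq}\ge0$ are revealed, with $\sum_{e\ni v}z_{eq}\le Z$ at every port. A deterministic online algorithm, polynomial in its input, selects in round $q$ a set $M_q$ of pairs of maximum degree $O(Z\log(Zm|\mathcal Q|))$ such that, for all $e$ and $Q\in\mathcal Q$,*

$$\sum_{q\in Q}z_{eq}\ge1\quad\Longrightarrow\quad e\in M_q\text{ for some }q\in Q.$$

*Proof.* Choose an integer $\lambda=O(\log(Zm|\mathcal Q|))$ with $2^{\lambda/2}>1+\lambda Zm|\mathcal Q|$, and put $b=\lambda Z$.

Call $(e,Q)$ *open* until $e$ is selected in a round of $Q$. Each endpoint $v$ of $e$ keeps its own number $\phi_v(e,Q)$, initially $1$. Round $q$ has three steps.

1. Select all pairs with $z_{eq}>1/\lambda$. There are at most $b$ of them at each port.
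2. Each port $v$ ranks its remaining pairs with $z_{eq}>0$ by decreasing weight
$$w_v(e)=\sum_{Q\ni q:\ (e,Q)\text{ open}}\phi_v(e,Q),$$
breaking ties in a fixed way. Select a stable $b$-matching of these pairs, computed by deferred acceptance [16].
3. By stability, each rejected pair $e$ has an endpoint $v$ with $b$ matched pairs, all of weight at least $w_v(e)$. *Charge* $e$ to one such $v$: multiply $\phi_v(e,Q)$ by $1+\lambda z_{eq}$ for every open $(e,Q)$ with $q\in Q$.

The degree of $M_q$ is at most $2b$. Consider the potential

$$\Phi_v=\sum_{e\ni v,\ (e,Q)\text{ open}}\big(\phi_v(e,Q)-1\big).$$

It can increase only in a round in which $v$ is charged. In such a round, let $w^*$ be the least weight of the $b$ matched pairs at $v$. The charges add at most $\lambda w^*\sum_{e\ni v}z_{eq}\le bw^*$. The matched pairs close terms of total value at least $b(w^*-|\mathcal Q|)$. The net increase is at most $b|\mathcal Q|$, so $\Phi_v\le mb|\mathcal Q|$ at all times.

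Suppose $(e,Q)$ is open at the end although $\sum_{q\in Q}z_{eq}\ge1$. One endpoint $v$ was then charged for at least half of this sum. Since $1+u\ge2^u$ on $[0,1]$, we get $\phi_v(e,Q)\ge2^{\lambda/2}>1+mb|\mathcal Q|$, a contradiction. ∎

We apply this lemma to time scales. For an OCS core $q$, let $D_q$ be the power of two in $[2\delta_q,4\delta_q)$. Its *windows* are the intervals $[iD_q,(i+1)D_q)$ for integers $i\ge0$. Let $W_q(s)$ be the window that contains $B_s$.

**Lemma 4.4.** *In polynomial time we can choose, for every OCS core $q$ and each of its windows $W$ that contains some $B_s$, a set $M_{q,W}$ of pairs with the following properties.*

1. *Its maximum degree is $O(\beta\min\{\kappa,\log(\beta m)\})$.*
2. *For every sluggish flow $f\in\mathcal F_s$ of pair $e$, some $q\in Q_f$ has $e\in M_{q,W_q(s)}$.*

*Proof.* For a window $W$ of $q$, consider the stages that start in $W$ and in which $q$ is sluggish. Let $s_1$ and $s_2$ be the first and last of them, and put $z^W_{eq}=\beta y_{eq}^{s_1,s_2}$. If there are no such stages, put $z^W_{eq}=0$.

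We have $C_{s_2}-B_{s_1}\le D_q+\delta_q\le5\delta_q$. So by (6), these numbers sum to at most $Z=6\beta$ at each port. By (5) and (8), every sluggish flow $f\in\mathcal F_s$ of pair $e$ satisfies

$$\sum_{q\in Q_f}z_{eq}^{W_q(s)}\ge1. \tag{9}$$

We give two constructions and use the better one.

*The logarithmic bound.* Let $\mathcal Q$ be the family of all sets $Q_f$. Each is an intersection of three sets of the forms

$$\{q:\delta_q>L\},\qquad\{q:r_q\ge r\},\qquad\{q:\delta_q+d/r_q\le k\theta\}.$$

Sets of the first form are nested, and so are sets of the second form. Sets of the third form are nested for each fixed $k\le\beta$. Hence $|\mathcal Q|\le\beta m^3$.

Number the OCS cores by nonincreasing delay. For each stage $s$, run Lemma 4.3 with this same family $\mathcal Q$ on the input $z^{W_1(s)}_{\cdot1},z^{W_2(s)}_{\cdot2},\dots$. The windows are dyadic, so $W_q(s)$ determines $W_1(s),\dots,W_{q-1}(s)$. The algorithm is deterministic and online, so its selection in round $q$ depends only on $W_q(s)$. This defines $M_{q,W}$, and (9) gives property 2.

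*The bound in $\kappa$.* Treat each class of cores with equal delay, and each of its windows $W$, separately. Number the cores of the class by nonincreasing rate. Let $h_e$ be the least index with $\sum_{q\le h_e}z^W_{eq}\ge1/\kappa$, and ignore pairs that have no such index. At each port, at most $\kappa Zh$ pairs have $h_e\le h$.

Process the pairs by nondecreasing $h_e$. Place $e$ on a core $q\le h_e$ where both of its ports have degree less than $2\kappa Z$. Each port excludes fewer than $h_e/2$ cores, so such a core exists.

By (9), the part of $Q_f$ in some class has mass at least $1/\kappa$. This part is a prefix of the order of the class, so it contains the cores $1,\dots,h_e$. ∎

### 4.3 Scheduling on Each Core

Stage $s$ is executed within

$$I_s=[\theta+(1+\varepsilon)B_s,\ \theta+(1+\varepsilon)C_s].$$

By (2), these intervals respect the order of the stages and the computation times, and $I_s$ ends no earlier than $k_s\theta$.

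A *reserved* flow $f$ on a usable core $q$ is sent at full rate during the last $p_{fq}$ time units of $I_s$. Usability implies that it fits in $I_s$ and starts no earlier than $\delta_q$.

**Lemma 4.5.** *Consider numbered time intervals, called periods, each starting no earlier than $\delta_q$. Suppose that any two periods whose numbers have equal parity are separated by a gap of at least $\delta_q$. Give each period a set of pairs of maximum degree at most $h$. Then $2h$ copies of core $q$ can provide each of these pairs with a private connection of rate $r_q$ throughout its period.*

*Proof.* Use one bank of $h$ copies for each parity. By König's theorem, each set of pairs splits into $h$ matchings. Establish these on the bank during the $\delta_q$ time units before the period. On EPS copies no establishment is needed. ∎

Three kinds of flows use separate copies of $q$.

1. **Sluggish flows** are reserved on the core given by Lemma 4.4. The period of window $i$ is the smallest interval containing its transmissions, and its pairs are $M_{q,W}$. In LP time, its stages lie in $[iD_q,(i+1)D_q+\delta_q]$. Periods of equal parity are therefore separated by at least $D_q-\delta_q\ge\delta_q$, and Lemma 4.5 applies. Each connection carries at most one flow per stage.

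2. **Long agile flows**, those with $p_{fq}+\delta_q>L_s/8$, are also reserved. By Lemma 4.2, they have degree at most $40\beta$ in each stage. Number consecutively the stages in which $q$ is agile, and let the period of such a stage be the smallest interval containing these transmissions. Two periods of equal parity are separated by a whole stage of length at least $\delta_q$. By Lemma 4.5, $80\beta$ copies suffice.

3. **The remaining agile flows** of stage $s$ are placed one at a time on $80\beta$ further copies. Each goes to a copy on which both of its ports have load at most $L_s/8$, where flow $f$ contributes $p_{fq}+\delta_q$. By Lemma 4.2, each port excludes fewer than $40\beta$ copies, so such a copy exists. All final loads are at most $L_s/4$, and Lemma 3.1 schedules each copy within $I_s$.

### 4.4 Analysis

**Theorem 4.6.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm schedules any collective, without splitting flows, with makespan at most $(1+\varepsilon)\mathrm{OPT}$ on the $c$-fold network, where*

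$$c=O\big(\varepsilon^{-1}\min\{\kappa,\log(2m/\varepsilon)\}\big).$$

*Proof.* Every guess with a feasible LP yields a feasible schedule, and we return the best one. Section 4.3 uses $160\beta$ copies plus twice the degree bound of Lemma 4.4. For the correct guess, Lemma 4.1 bounds the makespan by $\theta+(1+\varepsilon)\mathrm{OPT}\le(1+2\varepsilon)\mathrm{OPT}$. Now replace $\varepsilon$ by $\varepsilon/2$. ∎

**Corollary 4.7.** *For some $c=O(\min\{\kappa,\log2m\})$, suppose each core $q$ is divided into $c$ independent lanes of rate $r_q/c$ and delay $\delta_q$. Then a non-splitting schedule of makespan at most $2c\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Apply Theorem 4.6 with $\varepsilon=1$ and stretch time by the factor $c$. ∎

## 5 Hardness with Fewer Copies

The proof has three parts. We first embed a selection problem on trees into scheduling. We then analyze a game, and finally use the game to reduce Label Cover to the selection problem. Auxiliary notation in this section is independent of Section 4.

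### 5.1 Tree Selection

An instance of *tree selection* has a set $U$ of items, positive integer budgets $b_0,\dots,b_H$, and a rooted tree whose leaves all have depth $H$. Each leaf *demands* a subset of $U$.

A *$c$-solution* takes at most $cb_\ell$ items at each node of depth $\ell$. Every item demanded by a leaf must be taken somewhere on the path from the root to that leaf. Let $\Delta\ge1$ bound all numbers of children and all sizes of demands. We assume that some demand is nonempty, since the instance is otherwise trivial.

**Lemma 5.1.** *Given a tree selection instance and an integer $\alpha\ge1$, one can construct a number $T$ and a collective with $S\le(2\alpha\Delta)^{O((H+1)^2)}$ stages on $m=\sum_\ell b_\ell$ OCS cores with $H+1$ distinct delays, such that:*

1. *a $1$-solution implies $\mathrm{OPT}\le T$;*
2. *for every $c$, a schedule of makespan at most $\alpha T$ on the $c$-fold network implies a $c$-solution.*

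*The time needed is polynomial in the sizes of the input and the output.*

*Proof.* Use one input port and one output port per item. All rates are $1$, all computation times are $0$, and each stage is one unit flow. Put

$$\rho=3\alpha(2\Delta)^H,\qquad T_{H+1}=1,\qquad\delta_\ell=\rho\Delta T_{\ell+1},\qquad T_\ell=2\delta_\ell,\qquad T=T_0 .$$

Level $\ell$ has $b_\ell$ cores of delay $\delta_\ell$.

For each node $w$ we define a sequence $\sigma(w)$ of stages, consisting of $\rho$ identical *passes*. For a leaf, a pass sends one flow to each demanded item. For an inner node, a pass concatenates the sequences of its children. The collective is $\sigma(\text{root})$, which has at most $(\rho\Delta)^{H+1}$ stages.

(1) At the start of each occurrence of $\sigma(w)$, with $w$ at depth $\ell$, connect the level-$\ell$ cores to the items taken at $w$. Every flow then finds a circuit. By induction from the leaves, the occurrence takes at most $\delta_\ell+\rho\Delta T_{\ell+1}=T_\ell$ time.

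(2) Working downward, we choose for each node $w$ with nonempty $\sigma(w)$ an occurrence of duration at most $\alpha(2\Delta)^\ell T_\ell$, where $\ell$ is the depth of $w$. The root has one by assumption. The shortest pass of the chosen occurrence has duration at most

$$\alpha(2\Delta)^\ell T_\ell/\rho=\alpha(2\Delta)^{\ell+1}T_{\ell+1}<\delta_\ell .$$

Choose the occurrences of the children inside this pass.

During the pass, each copy of a level-$\ell$ core sends to at most one output, because the pass is shorter than a reconfiguration. Let $w$ take these at most $cb_\ell$ items. The pass chosen for a leaf lies inside the passes of all its ancestors, and it delivers data to each demanded item. So we have a $c$-solution. ∎

### 5.2 The Offer Game

Fix a power of two $c\ge2$, and put

$$g=16c,\qquad t=g\log g,\qquad k=2g^t,\qquad\Gamma=5kt^2 .$$

Thus $\log\Gamma=\Theta(c\log^2c)$.

The game has a finite set $\Sigma$ of *labels*, a family $\mathcal P$ of subsets of $\Sigma$, budgets $b_1,\dots,b_H$, and a set of items. Each item carries a subset of $\Sigma$, called its *residual*. Some items may be taken before the game starts. Level $\ell$ has two moves.

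1. The *challenger* makes an *offer*. This is a list of at most $gb_\ell$ entries $(x,P)$, with distinct items $x$ and sets $P\in\mathcal P$, such that every label lies in at most $b_\ell$ of the listed sets. For each entry, $P$ is removed from the residual of $x$.
2. The *defender* takes at most $cb_\ell$ items, whether offered or not.

The challenger wins if some untaken item has an empty residual after level $H$. A set $L\subseteq\Sigma$ has *supply* $\mu$ if at least $\mu$ untaken items have residuals contained in $L$.

We describe the challenger's strategy through rules and plans.

- A *rule of width $w$*, where $w$ is a power of two, is a list $(L_1,P_1),\dots,(L_w,P_w)$ with $P_i\in\mathcal P$, such that each label lies in at most $w/g$ of the $P_i$. It comes with at most $g$ sets, called *outcomes*, and each $L_i\setminus P_i$ must be contained in an outcome.
- A *plan over a family $\mathcal G$* is a finite decision tree. Each inner node has a rule and one child per outcome. Every $L_i$ in that rule belongs to $\mathcal G$ or is an outcome on the path to the node.

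The defender can obstruct any particular plan at a given level. The next lemma shows that many plans can nevertheless all be completed, with a number of levels only logarithmic in their number. We assume $\emptyset\in\mathcal P$.

**Lemma 5.2.** *Let $\nu,K,\mu$ be positive integers and let $w\ge g$ be a power of two. Put*

$$E=3(K+\lceil\log\nu\rceil),\qquad\Theta=3\nu w(8g)^E .$$

*There are $E$ budgets, each at most $\Theta\mu$ and depending only on these parameters, with the following property.*

*Suppose every set of a nonempty family $\mathcal G$ has supply $\Theta\mu$. Let at most $\nu$ plans over $\mathcal G$ be given, of depth at most $K$ and with rules of width at most $w$. Then the challenger can play $E$ levels with these budgets so that, afterwards, each plan has a root-to-leaf path whose outcomes all have supply $\mu$. The sets of $\mathcal G$ also retain supply $\mu$.*

*Proof.* Extend each plan indefinitely below its leaves by a trivial rule, consisting of $g$ entries $(L,\emptyset)$ for some $L\in\mathcal G$ and the single outcome $L$. Define

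$$\mu_i=\mu w4^E(2g)^{E-i},\qquad\omega_i=\nu(3/4)^i .$$

Step $i=0,\dots,E-1$ has the integer budget $\omega_i\mu_i/(2g)$. We maintain the following invariant before step $i$.

- Each plan $z$ is at a node of depth $j_z\le i$.
- For $j=1,\dots,j_z$, plan $z$ owns a *block* of at least $\mu_i2^{-j}$ untaken items, whose residuals lie in the $j$th outcome on its path. All blocks of all plans are disjoint.
- The weights $2^{-j_z}$ sum to at most $\omega_i$.

Initially all plans are at their roots.

*The offer.* Plan $z$ offers $o_z=\mu_i2^{-j_z-1}$ items, divided equally among the entries of its current rule. This is possible because $w$ divides $o_z$. For an entry $(L,P)$ it offers, with the set $P$, items whose residuals lie in $L$. If $L$ is an earlier outcome, they are removed from the corresponding block. If $L\in\mathcal G$, they are untaken items not yet used in these $E$ steps.

Each block $j$ keeps at least $\mu_i2^{-j-1}$ items. The combined offer has at most $\omega_i\mu_i/2$ entries, and each label lies in at most a $1/g$ fraction of them. So the offer is legal.

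Over all steps, at most $\nu\mu_0$ items are offered and at most $\nu\mu_0/16$ are taken. The sets of $\mathcal G$ start with supply $\Theta\mu=3\nu\mu_0$. They therefore never run out, and they retain supply $\mu$.

*The update.* Let $\chi_z$ count the items just taken from the blocks and the offer of plan $z$. Then $\sum_z\chi_z\le\omega_i\mu_i/32$. There are three cases.

- Some block $j$ now has fewer than $\mu_i2^{-j}/4$ untaken items. For the least such $j$, retreat to depth $j-1$ and discard the later blocks. Here $\chi_z>\mu_i2^{-j}/4$, so the new weight is less than $8\chi_z/\mu_i$.
- No block is that small, but more than half of the offered items were taken. Stay at the same node. The weight is less than $4\chi_z/\mu_i$.
- Otherwise, at least $o_z/(2g)=\mu_{i+1}2^{-j_z-1}$ untaken offered items have residuals in one common outcome. Make them a new block and move to that child. The weight halves.

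Every retained block has at least $\mu_i2^{-j}/4\ge\mu_{i+1}2^{-j}$ items. The new total weight is at most

$$\frac{\omega_i}2+\frac8{\mu_i}\sum_z\chi_z\le\frac34\,\omega_i=\omega_{i+1}.$$

So the invariant is preserved.

At the end, $\omega_E\le2^{-K}$, and hence every plan has depth at least $K$. Every block has at least $\mu_E2^{-E}\ge\mu$ items. ∎

**Proposition 5.3.** *Suppose $|\Sigma|\ge2$, and both $\log|\Sigma|$ and an integer $n_0$ are at most $\Gamma^{O(1)}$. In time $2^{\Gamma^{O(1)}}$ one can compute*

- *a number of levels $H=\Theta(c\log^2c)$,*
- *budgets $b_1,\dots,b_H$ and an integer $M$, all at most $\Gamma^{O(\log c)}$, and*
- *a family $\mathcal P$ with $\log|\mathcal P|\le\Gamma^{O(1)}$,*

*with the following property. Let $\mathcal G$ be any family of at most $n_0$ subsets of $\Sigma$, each of supply $M$, such that no set of at most $t$ labels meets all members of $\mathcal G$. Then the challenger wins.*

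*Proof.* We first fix a standard hash family. View the labels as distinct binary polynomials of degree less than $d=\lceil\log|\Sigma|\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with at least $4g^3d$ elements. For $y,z\in\mathbb F$, map the label $a$ to the first $\log(4g^3)$ bits of $z\,a(y)$.

This gives $J=|\mathbb F|^2\le\Gamma^{O(1)}$ functions $h:\Sigma\to[4g^3]$. Two distinct labels collide under at most a fraction $d/|\mathbb F|+1/(4g^3)\le1/(2g^3)$ of them.

Let $\mathcal P$ consist of all sets $X$ and $h^{-1}(L)\setminus X$, where $X\subseteq\Sigma$ has fewer than $2g^3$ labels and $L\subseteq[4g^3]$. It has the claimed size.

The strategy applies Lemma 5.2 a total of $2+\log g$ times. The last application has $\mu=1$. Each earlier application has $\mu$ equal to the supply required by the next one, and $M$ is the supply required by the first. A set is called *supplied* if it has the supply required at that point.

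*Phase 1: shrinking the hash values.* For every $G\in\mathcal G$ and every $h$, use the following plan. Its current set has the form $G\cap h^{-1}(L)$, initially with $L=[4g^3]$. While $|L|\ge g$, split $L$ into $g$ nearly equal parts $L^1,\dots,L^g$. Apply the rule with entries $(G\cap h^{-1}(L),h^{-1}(L^i))$ and outcomes $G\cap h^{-1}(L\setminus L^i)$.

Each step removes at least a $1/(2g)$ fraction of $L$, so the depth is $O(g\log g)$. There are at most $n_0J$ plans. Afterwards, for each $G$ and $h$, some set $G\cap h^{-1}(L_h)$ with $|L_h|<g$ is supplied.

*Phase 2: shrinking the sets.* Fix $G$. Let $X$ be the set of labels $a$ for which $h(a)\in L_h$ holds for more than $J/g$ functions $h$. We claim that $|X|<2g^3$. This is the usual Johnson-type count.

Suppose otherwise, and take $s=2g^3$ labels of $X$. Let $n_h$ be the number of them that $h$ maps into $L_h$. The average of $n_h$ exceeds $s/g$. At least $n_h^2/g$ ordered pairs of these labels, including equal ones, collide under $h$. So the average number of colliding pairs exceeds $s^2/g^3=2s$. But the collision bound makes it at most $s+s^2/(2g^3)=2s$, a contradiction.

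The plan for $G$ starts with the rule of width $J$ whose entries are

$$\big(G\cap h^{-1}(L_h),\ h^{-1}(L_h)\setminus X\big).$$

By the definition of $X$, this is a valid rule, with the single outcome $G\cap X$. Then, while the current set has at least $g$ labels, split it into $g$ nearly equal parts and use the rule that removes one part. The depth is again $O(g\log g)$. Afterwards, every $G\in\mathcal G$ has a supplied subset with fewer than $g$ labels.

*Phase 3: merging.* A *$j$-cluster* is a set of fewer than $g$ labels, partitioned into $j$ supplied parts. Empty parts are allowed, provided they are supplied. We establish the following for $i=0,\dots,\log g$:

> $(\ast_i)$ Every set of at most $t-ig$ labels is disjoint from some $2^i$-cluster.

Phase 2 and the hypothesis on $\mathcal G$ give $(\ast_0)$.

Assume $(\ast_i)$ with $i<\log g$, and choose a minimal family $\mathcal Y$ of clusters that witnesses it. By minimality, for each $Y\in\mathcal Y$ there is a set $T_Y$ of at most $t$ labels that misses $Y$ and meets all other members.

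Bollobás's inequality [22] states that if sets $Y_i$ and $T_i$ have sizes at most $g$ and $t$, and $Y_i\cap T_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{g+t}{g}$ indices. Hence $|\mathcal Y|\le2^{g+t}$.

For each ordered pair of disjoint $Y,Y'\in\mathcal Y$, use a plan that starts with their $2^{i+1}$ parts. While the current parts contain at least $g$ labels in total, choose distinct labels $a_1,\dots,a_g$ among them. Let $L_j$ be the part containing $a_j$. Apply the rule with entries $(L_j,\{a_j\})$ and outcomes $L_j\setminus\{a_j\}$, and replace the affected part by the outcome.

There are at most $4^{g+t}$ plans, each of depth at most $g$. Each produces a $2^{i+1}$-cluster inside $Y\cup Y'$. Given a set $T$ of at most $t-(i+1)g$ labels, choose $Y$ disjoint from $T$, and then $Y'$ disjoint from $T\cup Y$. This proves $(\ast_{i+1})$.

Finally, $(\ast_{\log g})$ gives a $g$-cluster. It has fewer than $g$ labels, so one of its parts is empty. Thus $\emptyset$ has supply $1$, and the challenger wins.

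*Parameters.* Phases 1 and 2 use $O(g\log g+\log(n_0J))=O(c\log^2c)$ levels. Each of the $\log g$ applications in Phase 3 uses $\Theta(g+t)$ levels. So $H=\Theta(c\log^2c)$.

The number $M$ is the product of the factors $\Theta$ of Lemma 5.2, and it bounds all budgets. Hence $\log M=O(H\log g)=O(c\log^3c)$. We use the stated upper bounds on the numbers, depths and widths of the plans, so all budgets are fixed before the game is played. ∎

### 5.3 Reduction from Label Cover

A Label Cover instance is a bipartite graph with sides $A,B$ and edge set $\mathcal E$, together with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $a_v\in\Sigma$ for $v\in A$ and $a'_u\in\Sigma'$ for $u\in B$ *satisfy* the edge $e=(v,u)$ if $\pi_e(a_v)=a'_u$. We assume there are no isolated vertices.

**Theorem 5.4 (Moshkovitz and Raz [20]).** *For $2\le\Gamma\le n^{o(1)}$, a 3SAT formula of size $n$ can be transformed into a Label Cover instance with $(n\Gamma)^{O(1)}$ edges and alphabets of size at most $2^{\Gamma^{O(1)}}$, in time polynomial in these bounds. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most a $1/\Gamma$ fraction can be satisfied.*

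We apply this theorem with the $\Gamma$ of Section 5.2.

**Lemma 5.5.** *In time $2^{\Gamma^{O(1)}}$ one can construct a list $\mathcal R$ of $\Gamma^{O(1)}$ subsets of $\Sigma'$ such that:*

1. *each label is missing from at most a $2/g$ fraction of the members;*
2. *for any $k$ pairwise disjoint sets of size at most $t$, fewer than half of the members meet all $k$ of them.*

*Proof.* Draw the members independently, omitting each label independently with probability $1/g$. A member meets $k$ given disjoint sets of size at most $t$ with probability at most $(1-g^{-t})^k\le e^{-2}<1/4$.

There are at most $(|\Sigma'|+1)^{tk}+|\Sigma'|$ conditions. By Chernoff bounds, each fails with probability at most $\exp(-|\mathcal R|/(3g))$. So $|\mathcal R|=O(gtk\log(|\Sigma'|+1))$ suffices. The method of conditional expectations finds such a list within the stated time. ∎

**Construction.** Put $s=\lceil4t\ln(|\Sigma|+1)\rceil$ and apply Proposition 5.3 with $n_0=s|\mathcal R|$. This fixes $H$, $b_1,\dots,b_H$, $M$ and $\mathcal P$.

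For each $u\in B$ and each member $R$ of the list $\mathcal R$, create $2M\deg(u)$ items of *type* $(u,R)$. These items form $U$. The root has budget $b_0=\lfloor2|U|/g\rfloor$.

Each $v\in A$ defines an offer game on $U$. An item of type $(u,R)$ starts with the residual

$$\{a\in\Sigma:\ \pi_e(a)\in R\text{ for all edges }e\text{ between }v\text{ and }u\}.$$

A node of depth $\ell\ge1$ consists of a vertex $v$ and a sequence of legal offers for levels $1,\dots,\ell$. Its children append one more offer. A leaf demands all items whose residuals are empty after its $H$ offers.

### 5.4 Analysis

**Lemma 5.6.** *If the formula is satisfiable, the tree has a $1$-solution. Otherwise it has no $c$-solution.*

*Proof.* Suppose the labels $a_v,a'_u$ satisfy all edges. At the root, take the items of all types $(u,R)$ with $a'_u\notin R$. By Lemma 5.5(1), there are at most $b_0$ of them. At a node belonging to $v$, take the items of its last offer whose sets contain $a_v$. This respects the budget, by the definition of an offer. Every untaken item keeps $a_v$ in its residual, so no leaf demands it.

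Now suppose that the formula is unsatisfiable and that a $c$-solution exists.

*Decoding the root.* The root takes at most $|U|/8$ items. Call a type *live* if at least half of its items are not taken at the root. Call $u\in B$ *good* if at least half of its types are live. A vertex that is not good loses more than a quarter of its items. The number of items of $u$ is proportional to $\deg(u)$, so at least half of the edges have a good endpoint in $B$.

A *transversal at $u$* is a set of at most $t$ labels of $\Sigma'$ that meets $R$ for every live type $(u,R)$. If $u$ is good, its transversals are nonempty, and by Lemma 5.5(2) there are no $k$ pairwise disjoint ones. Let $\Lambda_u$ be the union of a maximal family of pairwise disjoint transversals. Then $|\Lambda_u|<kt$, and $\Lambda_u$ meets every transversal at $u$.

*Finding a bad vertex.* Suppose every $v\in A$ had a set $T_v\subseteq\Sigma$ of at most $t$ labels such that $\pi_e(T_v)$ is a transversal at $u$ for at least three quarters of the edges $e=(v,u)$. Then, for at least a quarter of all edges, $u$ is good and $\pi_e(T_v)$ meets $\Lambda_u$. Choose labels uniformly at random from the nonempty sets $T_v$ and $\Lambda_u$. In expectation this satisfies at least a fraction $1/(4kt^2)>1/\Gamma$ of the edges, a contradiction.

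So some $v$ has the following property. For each set $T\subseteq\Sigma$ of at most $t$ labels, more than a quarter of its edges $e=(v,u)$ have a live type $(u,R)$ with $T\cap\pi_e^{-1}(R)=\emptyset$.

There are at most $(|\Sigma|+1)^t$ sets $T$, and $(3/4)^s<(|\Sigma|+1)^{-t}$. By sampling and a union bound, some $s$ edges at $v$ include such an edge for every $T$. Let $\mathcal G$ consist of the sets $\pi_e^{-1}(R)$, for these edges $e=(v,u)$ and their live types $(u,R)$.

*Playing the game.* In the game of $v$, regard the items taken at the root as taken from the start. Then $|\mathcal G|\le n_0$, every member of $\mathcal G$ has supply $M$, and no $t$ labels meet all members.

The $c$-solution defines a defender, who answers each sequence of offers with the items taken at the corresponding node. By Proposition 5.3, the challenger reaches a leaf at which an untaken item has an empty residual. That leaf demands the item, which contradicts the definition of a $c$-solution. ∎

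**Theorem 5.7.** *The following statements hold already for one input port, one unit flow per stage, zero computation times, and OCS cores of equal rate and of either type.*

**(a)** *Assume ETH. There is an absolute constant $\gamma>0$ such that, for every constant $a$, no deterministic polynomial-time algorithm guarantees makespan at most $m^a\,\mathrm{OPT}$ for all large $m$ while using at most*

$$\gamma\,\frac{\log m}{(\log\log m)^3}$$

*copies of each core.*

**(b)** *For every constant $c\ge2$ there is $\gamma_c>0$ such that finding a schedule of makespan at most $S^{\gamma_c}\,\mathrm{OPT}$ on the $c$-fold network is NP-hard. This holds even with $O(c\log^2c)$ distinct delays.*

*Proof.* Apply Lemma 5.1 to the tree of Section 5.3. By Lemma 5.6, an algorithm with ratio $\alpha$ on the $c$-fold network returns makespan at most $\alpha T$ exactly when the formula is satisfiable.

We bound the size of the instance. Both $|U|$ and $m$ are at most $n^{O(1)}2^{O(c\log^3c)}$. The number of offers at level $\ell$ is at most $(|U||\mathcal P|+1)^{gb_\ell}$, and the legality of an offer can be checked by enumerating $\Sigma$. Hence the size of the collective and the construction time are at most

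$$(\alpha n)^{2^{O(c\log^3c)}}. \tag{10}$$

For (b), round $c$ up to a power of two and take $\alpha=n$. Then (10) is polynomial in $n$, and $S^{\gamma_c}\le n$ for a suitable $\gamma_c>0$. The number of delays is $H+1=O(c\log^2c)$.

For (a), let $c$ be the largest power of two not exceeding $\gamma_0\log n/(\log\log n)^3$. Choose the absolute constant $\gamma_0$ so that all factors $2^{O(c\log^3c)}$ above are at most $n^{1/3}$ for large $n$. Then $\Gamma=n^{o(1)}$ and $m\le n^{O(1)}$. Also $m\ge H$, so $m$ tends to infinity with $n$. Therefore $\gamma\log m/(\log\log m)^3\le c$ for a small enough absolute constant $\gamma$.

Take $\alpha=\lceil m^a\rceil$. By (10), a polynomial-time scheduler would decide 3SAT in time $2^{O(\sqrt n)}$. This contradicts ETH [27]. ∎

### 5.5 Discussion of the Guarantees

**What the bounds depend on.** The number of copies in Theorem 4.6 depends only on $\varepsilon$, $m$ and $\kappa$. A network built from a bounded number of switching technologies, each with its own delay, needs only a constant number of copies. This holds however many cores, rates, ports and stages it has.

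**Speed and splitting do not replace copies.** In the hard instances, speeding up all transmissions and reconfigurations by a constant factor merely rescales time, so Theorem 5.7 is unaffected. The proof of Lemma 5.1(2) uses only that each demanded output receives some data. The theorem therefore also holds for algorithms that split flows.

**Limits of the analysis.** Theorem 4.6 needs additional cores. Its constants are not optimized, and the exponent of its running time grows with $1/\varepsilon$. The hard instances have many cores, so they do not determine the replication needed for a particular small $m$.

## 6 Concluding Remarks

We studied a single multi-stage collective on heterogeneous cores with circuit reuse. For fixed $\varepsilon$, logarithmically many copies of each core allow a polynomial-time scheduler to come within $1+\varepsilon$ of the optimum of the original network. Under ETH, reducing the number of copies by a factor $O((\log\log m)^3)$ rules out every ratio polynomial in $m$.

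We have not closed this remaining factor, nor the factor $O(\log^2\kappa)$ in terms of distinct delays. Concurrent collectives, and stages that are revealed online, also remain open.
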